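\documentclass{article}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\FOV}{\mathit{FOV}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}

\title{Sharp Bounds on the Number of Deflation Vectors Needed to Place\\
the Field of Values of GMRES in a Rectangle or an Ellipse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Keywords:} Deflated GMRES, field of values, optimal deflation space,
Courant--Fischer theorem, higher-rank numerical range

\textbf{AMS Subject Classification:} 65F10, 15A60, 15A42

\begin{abstract}
Deflated GMRES is considered for positive definite systems, with a Hermitian positive
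definite preconditioner and a deflation projector that is orthogonal in the inner product
of the preconditioner. We ask for the least number $d$ of deflation vectors that places the
field of values in a prescribed convex set. The Courant--Fischer theorem gives a lower bound
$\nu$, which is a count of eigenvalues of Hermitian matrices. Over complex matrices, the
worst case of $d$ is shown to be exactly $2\nu$ for a rectangle and exactly
$\lceil 3\nu/2\rceil$ for an ellipse. No convex body has a better worst case than an
ellipse, and for a Baire-generic convex body $d$ is unbounded already when $\nu=1$. For
real problems, both spectral deflation spaces of Spillane and Szyld can be halved with no
change in their convergence bounds. A halved version of their first space is also built
without solving a system with the problem matrix, at the price of an explicit increase in
the height of the rectangle.
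\end{abstract}

\section{Introduction}

Consider a linear system $Ax=b$, and split $A\in\C^{n\times n}$ into its Hermitian and
skew-Hermitian parts, $A=M+N$. We suppose that $A$ is positive definite (pd), that is,
$M$ is Hermitian positive definite (hpd). The system is solved by deflated GMRES with an
hpd preconditioner $H$, and the residual is minimized in the $H$-norm. Spillane and Szyld
\cite[Theorem 3.1]{SS25} show that if the field of values of the deflated operator lies in
a compact set $\Omega$, then
\begin{equation}\label{eq:gmres}
\frac{\|r_k\|_H}{\|r_0\|_H}\le(1+\sqrt2)\min_{q\in\mathbb P_k;\ q(0)=1}\ \max_{z\in\Omega}|q(z)|,
\end{equation}
where $\mathbb P_k$ denotes the polynomials of degree at most $k$. The constant comes from
\cite{CP} and can now be replaced by $2$; see \cite{CG,LS26}. By deflating eigenvectors of
$HN$, or of $M^{-1}N$ as in \cite{SS24}, they make $\Omega$ a rectangle of prescribed
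height. One of their estimates for the min-max problem then encloses the rectangle in an
ellipse.

The bound \eqref{eq:gmres} tells what a set $\Omega$ costs in iterations. In this article
we ask what it costs in deflation vectors: \emph{what is the least number $d$ of vectors
that must be deflated for the field of values to lie in $\Omega$?} As in \cite{SS25}, the
main case is that of an $H$-orthogonal deflation projector. For a half-plane, the answer is
a count of eigenvalues, by the Courant--Fischer theorem. For a convex set, the largest such
count $\nu$ over the half-planes that contain $\Omega$ is therefore a lower bound for $d$.
These notions are set up in Section~\ref{sec:setup}, where oblique projectors are also
shown to save at most a factor of two.

Equality $d=\nu$ is known in some cases. For a Hermitian matrix and an interval it follows
from the imbedding theorem of Fan and Pall \cite{FP}; see also \cite{CKZ}. For a single
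point it is the description of higher-rank numerical ranges by Li and Sze \cite{LiSze};
see also \cite{LPS,Woe}. For a strip or a sector it follows from a max-min principle of
Karow \cite{Karow}. We are not aware of an earlier study of $d$ for bounded sets with
interior, such as those used in \eqref{eq:gmres}. In Section~\ref{sec:convex} we prove
that, over complex matrices of all orders, the largest value of $d$ for a given $\nu$ is
\[
2\nu\ \text{ for a rectangle},\qquad \lceil 3\nu/2\rceil\ \text{ for an ellipse}.
\]
It is at least $\lceil3\nu/2\rceil$ for every convex body, by which we mean a compact
convex set with non-empty interior. No universal constant exists: for arbitrarily large
$p$ there are polygons with $p$ sides for which the worst case exceeds $\nu\sqrt{p/2}$.
For a Baire-generic convex body it is infinite.

Before that, in Section~\ref{sec:half}, we treat the rectangles of \cite{SS25}, for which
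only the height is active. When $A$ and $H$ are real, the bounds of \cite{SS25} hold with
half as many vectors, and for the space based on $HN$ this number is minimal. That space
has a practical limitation, pointed out in \cite[Section 3.2.1]{SS25}: its analysis
requires solves with $A$. We remove them, keeping the minimal dimension and raising the
rectangle by an explicit amount. Section~\ref{sec:num} evaluates these bounds on the test
case of \cite{SS25}.

In summary, we determine the worst-case cost of rectangles and ellipses, show that general
convex sets admit no comparable bound, and give spectral deflation spaces of half the
dimension for real problems. All the optimality statements concern fields of values, and
hence the bound \eqref{eq:gmres}. They are not statements about the residuals for a
particular right-hand side.

\section{Deflated fields of values}\label{sec:setup}

\subsection{The general case}

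Let $Y,Z\in\C^{n\times m}$ with $Y^*AZ$ non-singular, and let
$P_D=I-AZ(Y^*AZ)^{-1}Y^*$ be the deflation projector. The set that must lie in $\Omega$
for \eqref{eq:gmres} is
\[
\F(Y,Z):=\Big\{\frac{x^*HP_DAHx}{x^*Hx};\ x\in\range(P_D)\setminus\{0\}\Big\}.
\]
Throughout, $\alpha:=\lambda_{\min}(HM)$, $\beta:=\lambda_{\max}(HM)$, and
\[
c:=\frac{\alpha+\beta}2,\qquad w:=\frac{\beta-\alpha}2,\qquad
\Omega^\tau:=[\alpha,\beta]+i[-\tau,\tau].
\]
The preconditioner is removed by a change of variables. Put
\[
B:=H^{1/2}AH^{1/2}=\hat M+\hat N,\qquad \hat Y:=H^{-1/2}Y,\qquad \hat Z:=H^{-1/2}Z,
\]
with $\hat M$ Hermitian and $\hat N$ skew-Hermitian. Then $\|\hat M-cI\|=w$, and $\hat N$
is similar to $HN$. With $v=H^{1/2}x$, we see that $\F(Y,Z)$ is the field of values of
\begin{equation}\label{eq:T}
T:=\big(I-B\hat Z(\hat Y^*B\hat Z)^{-1}\hat Y^*\big)B
\quad\text{as an operator on }\ker(\hat Y^*).
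\end{equation}

For any square matrix $B$, any subspace $V$ and $|\omega|=1$, write
\[
\FOV(B_{|V}):=\{v^*Bv;\ v\in V,\ \|v\|=1\},\qquad
B_\omega:=\tfrac12(\bar\omega B+\omega B^*).
\]
The support function of a non-empty closed convex set $\Omega$ is
$h_\Omega(\omega):=\sup_{z\in\Omega}\Re(\bar\omega z)$. Thus
$\FOV(B_{|V})\subset\Omega$ if and only if $B_\omega\le h_\Omega(\omega)I$ on $V$ for
every $\omega$. Eigenvalues are always counted with multiplicity.

\begin{definition}\label{def:d}
For a square complex matrix $B$ and an integer $\nu\ge1$, let
\begin{align*}
d_\Omega(B)&:=\min\{\operatorname{codim}V;\ \FOV(B_{|V})\subset\Omega\},\\
\nu_\Omega(B)&:=\max_{|\omega|=1}\#\{\text{eigenvalues of }B_\omega\text{ larger than }h_\Omega(\omega)\},\\
D_\Omega(\nu)&:=\sup\{d_\Omega(B);\ B\text{ of any order},\ \nu_\Omega(B)\le\nu\}.
\end{align*}
The subspace $V=\{0\}$ is allowed.
\end{definition}

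By the Courant--Fischer theorem, $\nu_\Omega(B)$ is the largest value of $d_\Pi(B)$ over
closed half-planes $\Pi\supset\Omega$. Hence $\nu_\Omega(B)\le d_\Omega(B)$, and neither
number increases when $\Omega$ is enlarged. Both are unchanged if a real-affine bijection
$z\mapsto a_1z+a_2\bar z+a_3$ is applied to $\Omega$ while $B$ is replaced by
$a_1B+a_2B^*+a_3I$. In particular, each of our examples becomes pd after a translation of
both $B$ and $\Omega$. Intersecting subspaces gives
\begin{equation}\label{eq:subadd}
d_{\Omega\cap\Omega'}(B)\le d_\Omega(B)+d_{\Omega'}(B).
\end{equation}

\begin{theorem}[Arbitrary deflation]\label{th:oblique}
Let $Y,Z$ have $m$ columns, with $Y^*AZ$ non-singular. If $\F(Y,Z)\subset\Omega$, then
$m\ge d_\Omega(B)/2$. If $\F(Y,Z)\subset\Omega^t$, then at most $2m$ eigenvalues of $HN$
have modulus larger than $t+\beta-\alpha$.
\end{theorem}

\begin{proof}
The subspace $V_0=\ker(\hat Y^*)\cap\ker(\hat Y^*B)$ has codimension at most $2m$, and
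$Tv=Bv$ on $V_0$ by \eqref{eq:T}. So $\FOV(B_{|V_0})\subset\F(Y,Z)$, which gives the first
claim. In the second case, the Hermitian and skew-Hermitian parts of $T-cI$ have norms at
most $w$ and $t$. For $v\in V_0$ it follows that
\[
\|\hat Nv\|\le\|(T-cI)v\|+\|(\hat M-cI)v\|\le(t+2w)\|v\|.
\]
Hence at most $2m$ singular values of the normal matrix $\hat N$ exceed $t+2w$.
\end{proof}

\subsection{The case when $Y=HAZ$}

This is the $H$-orthogonal case analyzed in \cite{SS24,SS25}. If $Z$ has full rank, then
$Y^*AZ$ and $Y^*H^{-1}Z=Z^*A^*Z$ are non-singular, which are the hypotheses for
\eqref{eq:gmres}. Now $\hat Y=B\hat Z$, the projector in \eqref{eq:T} is orthogonal, and
\begin{equation}\label{eq:orth}
\F(Y,Z)=\FOV\big(B_{|\range(B\hat Z)^\perp}\big)
=\Big\{\frac{u^*Au}{u^*H^{-1}u};\ u\ne0,\ (AZ)^*u=0\Big\}.
\end{equation}
The real parts of these numbers lie in $[\alpha,\beta]$. Since $B$ is non-singular, every
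subspace of codimension $m$ occurs in \eqref{eq:orth}. Therefore \emph{$d_\Omega(B)$ is
the least number of columns of $Z$ for which $\F(HAZ,Z)\subset\Omega$.}

\subsection{The case of two half-planes}

The next lemma is due to Karow \cite{Karow}. Our source is an abstract, so we include a
proof.

\begin{lemma}[Karow]\label{lem:karow}
Let $F_0,F_1$ be Hermitian. Suppose that $F_t=(1-t)F_0+tF_1$ has at least $k$ positive
eigenvalues for every $t\in[0,1]$. Then $F_0$ and $F_1$ are both positive definite on some
subspace of dimension $k$.
\end{lemma}

\begin{proof}
The hypothesis is stable under small perturbations. Subtract $\delta I$ from both matrices
and perturb them by less than $\delta$. This only strengthens the conclusion, and lets us
assume that $F_0,F_1$ are non-singular and that $F_0^{-1}F_1$ has distinct eigenvalues
$\lambda_j$. Its eigenvectors satisfy $(\lambda_j-\bar\lambda_l)v_l^*F_0v_j=0$. So the
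space splits into blocks that are mutually orthogonal for both forms: a line for each real
eigenvalue and a plane for each conjugate pair. On a plane, $F_t$ has zero diagonal and a
non-zero off-diagonal entry in the basis of eigenvectors, so it has exactly one positive
eigenvalue. On a line, $F_t$ is an affine function of $t$ that is non-zero at $t=0,1$.

Call a subspace \emph{good} if every $F_t$, $t\in[0,1]$, takes a positive value on it. Let
$q$ be the number of good blocks, and suppose that $r:=k-q>0$. Each of the other lines is
positive nowhere, or exactly on an interval $[0,a_i)$, or exactly on an interval
$(b_j,1]$. Order $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. By hypothesis,
\[
\#\{i;\ a_i>t\}+\#\{j;\ b_j<t\}\ge r\qquad(0\le t\le1).
\]
Taking $t=0$ and $t=1$ shows that there are at least $r$ lines of each kind. Taking
$t=a_i$ shows that $b_{r+1-i}<a_i$ for $i\le r$, so the sum of these two lines is good.
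Whatever the sign of $r$, we thus have $k$ good subspaces, mutually orthogonal for both
forms.

On a good subspace, the set of pairs $(v^*F_0v,v^*F_1v)$ with $\|v\|=1$ is convex by the
Toeplitz--Hausdorff theorem. It meets the open positive quadrant, since otherwise a
separating line would give a $t$ with $F_t\le0$ on the subspace. Choose one such vector in
each of the $k$ subspaces and take their span.
\end{proof}

\begin{theorem}[Strips and sectors]\label{th:two}
If $\Omega\ne\emptyset$ is the intersection of two closed half-planes, then
$d_\Omega(B)=\nu_\Omega(B)$ for every $B$.
\end{theorem}

\begin{proof}
Write the half-planes as $\Re(\bar\omega_jz)\le h_j$, and let $F_j=h_jI-B_{\omega_j}$ for
$j=0,1$. A convex combination of the two inequalities either holds everywhere or defines a
half-plane containing $\Omega$. So each $F_t$ has at most $\nu_\Omega(B)$ negative
eigenvalues. Apply Lemma~\ref{lem:karow} to $F_0+\delta I$ and $F_1+\delta I$, and let
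$\delta\to0$ using the compactness of the Grassmannian.
\end{proof}

\begin{remark}\label{rem:pm}
Let $m_+$ and $m_-$ count the eigenvalues of $-iHN$ above $\tau$ and below $-\tau$. For
$B=H^{1/2}AH^{1/2}$ the vertical sides of $\Omega^\tau$ impose nothing, so
$d_{\Omega^\tau}(B)=\max(m_+,m_-)$. The space in \cite[Theorem 3.2]{SS25} has dimension
$m_++m_-$.
\end{remark}

\section{Spectral deflation spaces of half the dimension}\label{sec:half}

In this section $A$ and $H$ are real, and $\tau>0$ is a threshold. Let $G$ be either
$H^{-1}$ or $M$. The eigenvalues of $Nx=\lambda Gx$ of modulus larger than $\tau$ come in
pairs $\pm i\sigma_1,\dots,\pm i\sigma_m$ with $\sigma_j>\tau$, and we assume $m\ge1$.
Choose $G$-orthogonal eigenvectors $x_j=a_j+ib_j$ for the $i\sigma_j$, with
$x_j^*Gx_j=2$. Each $\bar x_j$ is $G$-orthogonal to all the $x_l$. Hence the $2m$ real
vectors $a_j,b_j$ are $G$-orthonormal, and
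\begin{equation}\label{eq:ab}
Na_j=-\sigma_jGb_j,\qquad Nb_j=\sigma_jGa_j.
\end{equation}
All $2m$ of them are deflated in \cite{SS24,SS25}. One vector from each pair is enough.
This is the pairing of extreme eigenvectors familiar from \cite{CKZ,FP}, in real form.

\begin{lemma}\label{lem:half}
Let $y_j$ be a non-zero real combination of $a_j$ and $b_j$, for $j\le m$. If $u\in\C^n$
satisfies $y_j^TGu=0$ for all $j$, then $|u^*Nu|\le\tau\,u^*Gu$.
\end{lemma}

\begin{proof}
Let $y_j'$ be a non-zero real combination of $a_j,b_j$ that is $G$-orthogonal to $y_j$.
Then $u=\sum_j\gamma_jy_j'+u'$, where $u'$ is in the span of the eigenvectors with
$|\lambda|\le\tau$. These $m+1$ terms are mutually orthogonal for both $G$ and $N$. Also
$(y_j')^TNy_j'=0$, because $y_j'$ is real and $N$ is skew-symmetric. So
$|u^*Nu|=|(u')^*Nu'|\le\tau(u')^*Gu'\le\tau u^*Gu$.
\end{proof}

\subsection{The space based on $HN$}

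\begin{theorem}\label{th:HN}
Let $A$ and $H$ be real and $G=H^{-1}$. Set $Y=[a_1,\dots,a_m]$ and $Z=A^{-1}H^{-1}Y$.
Then $\F(Y,Z)\subset\Omega^\tau$. No real or complex pair with $Y=HAZ$ and fewer than $m$
columns has this property. If an arbitrary pair with fewer than $m$ columns satisfies
$\F(Y,Z)\subset\Omega^t$, then $t>\tau-(\beta-\alpha)$.
\end{theorem}

\begin{proof}
Since $AZ=GY$, the inclusion follows from \eqref{eq:orth} and Lemma~\ref{lem:half} with
$y_j=a_j$. Minimality is Remark~\ref{rem:pm} with $m_+=m_-=m$. The last claim follows from
Theorem~\ref{th:oblique}, because $2m$ eigenvalues of $HN$ have modulus larger than $\tau$.
\end{proof}

\paragraph{Avoiding the solves with $A$.}
As in \cite{SS25}, this choice of $Z$ involves $A^{-1}$. We replace these solves by a
Galerkin solve of order $2m$ in the span of the computed eigenvectors.

\begin{theorem}\label{th:free}
Let $A$ and $H$ be real and $G=H^{-1}$. With $X=[a_1,\dots,a_m,b_1,\dots,b_m]$, set
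\[
Z=X(X^TAX)^{-1}\begin{bmatrix}I_m\\0\end{bmatrix},\qquad Y=HAZ.
\]
Then $\F(Y,Z)\subset\Omega^{\tau'}$, where
\begin{equation}\label{eq:tauprime}
\tau'=\frac{\tau+\sqrt{\tau^2+4\eta^2}}2\le\tau+\frac{\eta^2}\tau,\qquad
\eta=\frac{w}{1-w/\sqrt{c^2+\tau^2}}\,.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\hat X=H^{-1/2}X$ has orthonormal columns, and its range is invariant under
$\hat N$. With $\Sigma=\operatorname{diag}(\sigma_j)$, \eqref{eq:ab} gives
\[
J:=\hat X^T\hat N\hat X=\begin{bmatrix}0&\Sigma\\-\Sigma&0\end{bmatrix},\qquad
C:=X^TAX=cI+J+\Delta,\qquad\|\Delta\|\le w.
\]
Since $J$ is skew-symmetric with singular values larger than $\tau$, we have
$\|(cI+J)^{-1}\|\le(c^2+\tau^2)^{-1/2}<1/w$ (read $1/0=\infty$) and
$\|(cI+J)^{-1}J\|\le1$. From
$C^{-1}J=(I+(cI+J)^{-1}\Delta)^{-1}(cI+J)^{-1}J$ we get $w\|C^{-1}J\|\le\eta$.

Let $E_0,E_1$ be the first and last $m$ columns of $I_{2m}$, so that
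$\hat Z=\hat XC^{-1}E_0$. Splitting $B\hat Z$ along $\range(\hat X)$ and its orthogonal
complement,
\[
B\hat Z=\hat XE_0+R,\qquad R=(I-\hat X\hat X^T)(\hat M-cI)\hat XC^{-1}E_0.
\]
As $E_0\Sigma=JE_1$, it follows that $\|R\Sigma\|\le\eta$. Write a vector
$v\perp\range(B\hat Z)$ as $v=\hat X(E_0v_0+E_1v_1)+v_2$ with $v_2\perp\range(\hat X)$.
Then $v_0=-R^*v_2$, and
\[
|v^*\hat Nv|=\big|2i\,\Im(v_0^*\Sigma v_1)+v_2^*\hat Nv_2\big|
\le2\eta\|v_1\|\|v_2\|+\tau\|v_2\|^2\le\tau'\|v\|^2,
\]
because $\tau'$ is the largest eigenvalue of
$\left[\begin{smallmatrix}0&\eta\\\eta&\tau\end{smallmatrix}\right]$. We conclude by
\eqref{eq:orth}.
\end{proof}

\subsection{The space based on $M^{-1}N$}

Here it suffices to drop the imaginary parts from the matrix $Z$ used in
\cite[Section 5]{SS25}.

\begin{theorem}\label{th:MN}
Let $A$ and $H$ be real and $G=M$. Set $Z=[a_1,\dots,a_m]$ and $Y=HAZ$. Then
\[
\F(Y,Z)\subset\{z;\ \alpha\le\Re z\le\beta,\ |\Im z|\le\tau\Re z\}\subset\Omega^{\beta\tau}.
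\]
No real or complex pair with $Y=HAZ$ and fewer than $m$ columns places the field of values
in the sector $|\Im z|\le\tau\Re z$.
\end{theorem}

\begin{proof}
By \eqref{eq:ab}, $Aa_j=M(a_j-\sigma_jb_j)$. Apply \eqref{eq:orth} and
Lemma~\ref{lem:half} with $y_j=a_j-\sigma_jb_j$. For the last claim, note that the
Hermitian matrix $\tau M+iN$ has $m$ negative eigenvalues. It is therefore not positive
semidefinite on any subspace of codimension less than $m$.
\end{proof}

The rectangles $\Omega^\tau$ and $\Omega^{\beta\tau}$ are exactly those of
\cite[Theorems 3.2 and 3.3]{SS25}, where they are reached with $2m$ vectors.

\section{Solution of the deflation problem on convex bodies}\label{sec:convex}

We now allow every side of $\Omega$ to be active. For a rectangle, this means that outlying
eigenvalues of $HM$ must be removed along with those of $HN$. Matrices and subspaces are
complex in this section.

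\paragraph{Ellipse bound.}
The upper bound rests on two lemmas. The first is an indefinite version of Ando's
characterization of the numerical radius \cite{Ando}. It is close to the factorization
theorems for matrix polynomials of constant signature \cite{GLR}, but the signature is
allowed to vary. We write $\In$ for the inertia of a Hermitian form.

\begin{lemma}\label{lem:gram}
Let $A_0,A_1,A_2$ be Hermitian of order $n$, with $A_2$ non-singular and having exactly
$\nu$ negative eigenvalues. Suppose that $F(t)=A_0+tA_1+t^2A_2$ has at least $n-\nu$
positive eigenvalues for every real $t$. Then there is a matrix $C$ with $C+C^*=A_1$ such
that
\[
Q=\begin{bmatrix}A_0&C^*\\C&A_2\end{bmatrix}
\]
is non-singular and has exactly $\nu$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let
\[
L_0=\begin{bmatrix}A_0&0\\0&-A_2^{-1}\end{bmatrix},\qquad
L_1=\begin{bmatrix}A_1&-I\\-I&0\end{bmatrix}.
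\]
The Schur complement of $-A_2^{-1}$ in $L_0+tL_1$ is $F(t)$. So $L_0+tL_1$ has at least
$(n-\nu)+\nu=n$ positive eigenvalues. Its $n$-th largest eigenvalue tends to $+\infty$ as
$|t|\to\infty$, because $L_1$ has $n$ eigenvalues of each sign. That eigenvalue thus
exceeds some $\delta>0$ for all $t$.

Apply Lemma~\ref{lem:karow} to the pair $L_0-\delta I\pm\rho L_1$. We get a subspace of
dimension $n$ on which $\rho|v^*L_1v|\le v^*(L_0-\delta I)v$. As $\rho\to\infty$, a limit
point $\mathcal L$ of these subspaces satisfies $L_1=0$ and $L_0\ge\delta I$ on
$\mathcal L$, as forms.

For $v=(x,y)$ and $y'=y-A_1x/2$, we have $2v^*L_1v=\|x-y'\|^2-\|x+y'\|^2$. So the
$n$-dimensional subspaces on which $L_1$ vanishes are those given by $x-y'=U(x+y')$ with
$U$ unitary. Replacing the matrix $U$ of $\mathcal L$ by $e^{i\varepsilon}U$, we may assume
that $I+U$ is non-singular, with $L_0$ still positive definite on $\mathcal L$. Since
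$2x=(I+U)(x+y')$, we then have $\mathcal L=\{(x,Cx);\ x\in\C^n\}$ for some $C$. The two
properties of $\mathcal L$ read $A_1=C+C^*$ and $A_0-C^*A_2^{-1}C>0$. The latter matrix is
the Schur complement of $A_2$ in $Q$.
\end{proof}

Removing the two halves of each negative eigenvector of $Q$ would cost $2\nu$ vectors. The
second lemma shows that two negative eigenvalues can be removed with three vectors. It uses
the theorem of Au-Yeung and Poon \cite{AP}: for three Hermitian matrices $K_1,K_2,K_3$ of
order at least $3$, the set $\{(\xi^*K_j\xi)_{j=1}^3;\ \|\xi\|=1\}\subset\R^3$ is convex.

\begin{lemma}\label{lem:three}
Let $Q=(Q_{jl})_{j,l=1}^2$ be Hermitian, with blocks of order $n$. Suppose that
$Q_{11}+Q_{22}>0$ and that $Q$ has at most $\nu$ non-positive eigenvalues. Then $Q$ is
positive definite on $V\times V$ for some $V\subset\C^n$ of codimension at most
$\lceil3\nu/2\rceil$.
\end{lemma}

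\begin{proof}
We argue by induction on $\nu$. After subtracting a small multiple of $I$, we may assume
that $Q$ is non-singular with exactly $\nu$ negative eigenvalues. The case $\nu=0$ is
clear. If $\nu=1$, take for $V$ the orthogonal complement of the two halves of the negative
eigenvector. Now let $\nu\ge2$.

If a non-singular Hermitian matrix $K$ is definite on a subspace $\mathcal S$, then the
whole space is the direct sum of $K\mathcal S$ and $\mathcal S^\perp$, and these are
orthogonal for $K^{-1}$. Hence
\begin{equation}\label{eq:inertia}
\In(K)=\In(K_{|\mathcal S})+\In\big((K^{-1})_{|\mathcal S^\perp}\big).
\end{equation}
For $\xi=(y_0,y_1,y_2)\in\C^{3n}$, define two vectors of $\C^{2n}$ and a Hermitian
$2\times2$ matrix by
\[
u_0=(y_0,y_1),\qquad u_1=(y_1,y_2),\qquad \Gamma(\xi)=[u_0,u_1]^*Q^{-1}[u_0,u_1].
\]
Apply \eqref{eq:inertia} to $K=Q\oplus Q$ and $\mathcal S=\{(0,v,-v,0);\ v\in\C^n\}$. The
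form of $K$ on $\mathcal S$ is $Q_{11}+Q_{22}>0$. The space $\mathcal S^\perp$ consists of
the vectors $(y_0,y_1,y_1,y_2)$, and on it the form of $K^{-1}$ is $\tr\Gamma(\xi)$. So
$\tr\Gamma$ is negative definite on a subspace $\mathcal X\subset\C^{3n}$ of dimension
$2\nu\ge4$.

We claim that $\Gamma(\xi)=-I/2$ for some $\xi\in\mathcal X$. Give $\mathcal X$ the inner
product $-\tr\Gamma$. By the Au-Yeung--Poon theorem, the set
$\{\Gamma(\xi)+I/2;\ \xi\in\mathcal X,\ \tr\Gamma(\xi)=-1\}$ is a compact convex subset of
the three-dimensional space of traceless Hermitian $2\times2$ matrices. Suppose that it
misses $0$. Then there is a traceless Hermitian $\Theta\ne0$ with
$\tr(\Theta\Gamma(\xi))<0$ on $\mathcal X\setminus\{0\}$. After a positive scaling,
$\Theta=2gg^*-I$ for a unit vector $g=(g_0,g_1)$, and so
\[
2(g_0u_0+g_1u_1)^*Q^{-1}(g_0u_0+g_1u_1)=2g^*\Gamma(\xi)g<\tr\Gamma(\xi)<0
\qquad(\xi\in\mathcal X\setminus\{0\}).
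\]
The linear map $\xi\mapsto g_0u_0+g_1u_1$ is therefore injective on $\mathcal X$, and
$Q^{-1}$ is negative definite on its image, of dimension $2\nu$. This is impossible, since
$Q^{-1}$ has only $\nu$ negative eigenvalues. The claim follows.

For this $\xi$, the matrix $Q^{-1}$ is negative definite on the plane
$\mathcal N=\operatorname{span}(u_0,u_1)$. By \eqref{eq:inertia}, $Q$ has exactly $\nu-2$
non-positive eigenvalues on $\mathcal N^\perp$. Let $V'=\{y_0,y_1,y_2\}^\perp$. Then
$V'\times V'\subset\mathcal N^\perp$, so the compression of $Q$ to $V'\times V'$ satisfies
the hypotheses with $\nu-2$ in place of $\nu$. Induction gives a subspace of codimension at
most $3+\lceil3(\nu-2)/2\rceil=\lceil3\nu/2\rceil$.
\end{proof}

\begin{theorem}[Ellipses]\label{th:ellipse}
If $\Omega$ is a solid ellipse, then $d_\Omega(B)\le\lceil3\nu_\Omega(B)/2\rceil$ for
every $B$.
\end{theorem}

\begin{proof}
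By affine invariance, we may take $\Omega$ to be the unit disk. Let $\nu=\nu_\Omega(B)$.
After a rotation, the maximum in Definition~\ref{def:d} is attained at $\omega=-1$. For
$r>1$ close to $1$, the matrix $rI+B_1=rI-B_{-1}$ is then non-singular with exactly $\nu$
negative eigenvalues. With $\omega=(1+it)/(1-it)$,
\[
F(t):=(1+t^2)(rI-B_\omega)=(rI-B_1)-2tB_i+t^2(rI+B_1),
\]
and $F(t)$ has at least $n-\nu$ positive eigenvalues. Lemma~\ref{lem:gram} provides a
matrix $Q$ with $Q_{11}+Q_{22}=2rI$, and Lemma~\ref{lem:three} provides a subspace $V$ of
codimension at most $\lceil3\nu/2\rceil$. For $x\in V$ we have
$x^*F(t)x=(x,tx)^*Q(x,tx)\ge0$. So $B_\omega\le rI$ on $V$ for $\omega\ne-1$, and for
$\omega=-1$ by continuity. Let $r\to1$ and take a limit point of these subspaces.
\end{proof}

\paragraph{Lower bound for every convex body.}
One family of matrices shows both that Theorem~\ref{th:ellipse} is sharp and that no other
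body does better. We use John's theorem \cite{John} in the following planar form. After a
real-affine map, a convex body contains the unit disk and has boundary points $\omega_j$ on
the unit circle such that $\sum c_j\omega_j=\sum c_j\omega_j^2=0$ for some weights $c_j>0$.

\begin{theorem}\label{th:lower}
For every convex body $\Omega$ and every $\nu\ge1$, there is a matrix $B$ of order $4\nu$
with $\nu_\Omega(B)=\nu$ and $d_\Omega(B)\ge\lceil3\nu/2\rceil$. In particular,
$D_\Omega(\nu)=\lceil3\nu/2\rceil$ for an ellipse.
\end{theorem}

\begin{proof}
Put $\Omega$ in the position given by John's theorem. Then $h_\Omega\ge1$ and
$h_\Omega(\omega_j)=1$. The two identities force at least three distinct points
$\omega_j$. With $t_j=\Re(\bar\omega_1\omega_j)$, they also give
$\sum c_j(1-t_j)(1+2t_j)=0$. We can therefore number the points so that
$\omega_1,\omega_2,\omega_3$ are distinct and $\zeta:=\bar\omega_1\omega_2$ satisfies
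$\Re\zeta\le-1/2$.

Let $S$ be the $4\times4$ matrix with superdiagonal $(2\sqrt3,-4,2\sqrt3)$ and zeros
elsewhere. For $v=(\sqrt3a_0,a_1,a_2,\sqrt3a_3)$, expanding the squares shows that
\begin{equation}\label{eq:sos}
v^*(I-S_\omega)v=3|a_1-\omega a_0|^2-2|a_2-\omega a_1|^2+3|a_3-\omega a_2|^2.
\end{equation}
So $I-S_\omega$ has two positive eigenvalues and one negative eigenvalue, and its kernel is
spanned by $k(\omega)=(\sqrt3,\omega,\omega^2,\sqrt3\omega^3)$. Hence $B=S\otimes I_\nu$
has $\nu_\Omega(B)=\nu$.

Suppose that $\FOV(B_{|V})\subset\Omega$, where $V$ has codimension $d<3\nu/2$. For
$j=1,2$, the non-positive spectral subspace of $I-B_{\omega_j}$ has dimension $2\nu$, so it
meets $V$ in dimension at least $2\nu-d>\nu/2$. Since $I-B_{\omega_j}\ge0$ on $V$, this
intersection lies in the kernel $k(\omega_j)\otimes\C^\nu$. Two subspaces of $\C^\nu$ of
dimension larger than $\nu/2$ share a vector $u\ne0$. Thus $V$ contains both
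$k(\omega_1)\otimes u$ and $k(\omega_2)\otimes u$, and so $I-S_{\omega_3}\ge0$ on the span
of $k(\omega_1)$ and $k(\omega_2)$.

Take $v=\sum_{j=1}^2\gamma_jk(\omega_j)/(\omega_j-\omega_3)$ with
$\gamma_1,\gamma_2\in\C$. By \eqref{eq:sos},
\[
v^*(I-S_{\omega_3})v=4|\gamma_1|^2+4|\gamma_2|^2
+2\Re\big(\bar\gamma_1\gamma_2(3-2\zeta+3\zeta^2)\big).
\]
As $|3-2\zeta+3\zeta^2|=|6\Re\zeta-2|\ge5$, this form takes negative values, a
contradiction.
\end{proof}

\paragraph{Rectangle bound.}
Larger lower bounds come from a small matrix whose field of values touches the boundary of
$\Omega$ many times. Let $S$ have order $s\ge2$, and suppose that the largest eigenvalue
$h(\omega)$ of $S_\omega$ is simple for all $\omega$, with unit eigenvector $x(\omega)$.
For $E\in\C^{s\times s}$, put $f_E(\omega):=x(\omega)^*E_\omega x(\omega)$. Uniformly in
$\omega$, the largest eigenvalue of $(S+\varepsilon E)_\omega$ is
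\begin{equation}\label{eq:pert}
h(\omega)+\varepsilon f_E(\omega)+O(\varepsilon^2).
\end{equation}

\begin{lemma}\label{lem:contact}
Let $\Omega$ be a convex body with $h\le h_\Omega$, and suppose that equality holds at
exactly $p$ points $\omega_1,\dots,\omega_p$. Suppose also that
$E\mapsto(f_E(\omega_l))_{l=1}^p$ maps onto $\R^p$. Then for each $\nu\ge1$ there is a
matrix $B$ of order $sp\nu$ such that
\[
\nu_\Omega(B)=\nu,\qquad d_\Omega(B)\ge p\nu/s.
\]
The same $B$ has these properties for all convex bodies close enough to $\Omega$ in the
Hausdorff metric.
\end{lemma}

\begin{proof}
Choose $E^{(j)}$ with $f_{E^{(j)}}(\omega_j)=1$ and $f_{E^{(j)}}(\omega_l)=-1/p$ for
$l\ne j$. For a small $\varepsilon>0$, let
\[
B=\bigoplus_{j=1}^p\,(S+\varepsilon E^{(j)})\otimes I_\nu,
\quad\text{acting on }\C^s\otimes\C^{p\nu}.
\]
Take disjoint open arcs $I_l\ni\omega_l$ such that $f_{E^{(j)}}\le-1/(2p)$ on $I_l$
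whenever $j\ne l$. Outside these arcs, $h_\Omega-h$ has a positive lower bound. By
\eqref{eq:pert}, the largest eigenvalue of $(S+\varepsilon E^{(j)})_\omega$ is less than
$h_\Omega(\omega)$ for $\omega\notin I_j$, and it is larger than $h_\Omega(\omega)$ at
$\omega=\omega_j$. The other eigenvalues are less than $h_\Omega(\omega)$ everywhere. As
the arcs are disjoint, $\nu_\Omega(B)=\nu$.

Let $\FOV(B_{|V})\subset\Omega$, where $V$ has codimension $d$. The vectors
$u\in\C^{p\nu}$ with $\C^s\otimes u\subset V$ form a subspace of codimension at most $sd$.
For such a vector $u=(u_1,\dots,u_p)$, the vectors $v_l=x(\omega_l)\otimes u$ lie in $V$,
and so
\[
0\ge\sum_{l=1}^pv_l^*\big(B_{\omega_l}-h_\Omega(\omega_l)I\big)v_l
=\varepsilon\sum_{j=1}^p\|u_j\|^2\sum_{l=1}^pf_{E^{(j)}}(\omega_l)
=\frac\varepsilon p\|u\|^2.
\]
Thus $u=0$, and $sd\ge p\nu$. For fixed $\varepsilon$, both parts of the argument use only
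strict inequalities on compact sets. They survive a small uniform change of $h_\Omega$.
\end{proof}

\begin{theorem}[Rectangles]\label{th:rect}
If $\Omega$ is a rectangle with non-empty interior, then $D_\Omega(\nu)=2\nu$ for every
$\nu\ge1$.
\end{theorem}

\begin{proof}
A rectangle is the intersection of two strips, so $D_\Omega(\nu)\le2\nu$ by
\eqref{eq:subadd} and Theorem~\ref{th:two}. For the lower bound, we may take
$\Omega=[-1,1]+i[-1,1]$. Let $S=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$.
Then $h=1$ and $x(\omega)=(1,\omega)/\sqrt2$, and $h=h_\Omega$ exactly at the four points
$\omega_l=i^l$. For $E=\omega_jx(\omega_j)x(\omega_j)^*$,
\[
f_E(\omega_l)=\Re(\bar\omega_l\omega_j)\,|x(\omega_l)^*x(\omega_j)|^2=\delta_{jl}.
\]
So Lemma~\ref{lem:contact} applies with $s=2$ and $p=4$.
\end{proof}

\paragraph{Polygon bound.}
A polygon with $p$ sides is an intersection of $\lceil p/2\rceil$ sectors, so
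$D_\Omega(\nu)\le\lceil p/2\rceil\nu$. The dependence on $p$ cannot be removed, because a
matrix of order $s$ can have about $s^2/2$ independent points of contact. To see this, we
use the theorem of Helton and Vinnikov \cite{HV} in the form given in \cite{LPR}. Let
$\chi(t,\xi,\upsilon)$ be a real form of degree $s$ with $\chi(1,0,0)=1$, whose roots in
$t$ are real for all real $\xi,\upsilon$. Then $\chi=\det(tI+\xi S'+\upsilon S'')$ for some
real symmetric matrices $S',S''$ of order $s$.

\begin{lemma}\label{lem:HV}
Let $s\ge2$ and $p=s(s+3)/2$. There is a matrix $S$ of order $s$ such that
\begin{itemize}
\item[(i)] $S_\omega$ has simple eigenvalues for every $\omega$;
\item[(ii)] $\FOV(S)$ is a convex body with a unique outer normal at each boundary point;
\item[(iii)] $E\mapsto(f_E(\omega_l))_{l=1}^p$ maps onto $\R^p$ for a dense set of tuples
$(\omega_1,\dots,\omega_p)$.
\end{itemize}
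\end{lemma}

\begin{proof}
The real forms of degree $s$ with $\chi(1,0,0)=1$ make up an affine space $\mathcal P$ of
dimension $p$. Those with $s$ distinct real roots in $t$ for all real
$(\xi,\upsilon)\ne0$ form an open subset. It is non-empty, since it contains
$\prod_{j\le s/2}(t^2-j^2\xi^2-j^2\upsilon^2)$, multiplied by $t$ if $s$ is odd. The forms
that are reducible over $\C$ lie in a proper algebraic subset of $\mathcal P$. By Sard's
theorem, the open subset contains an irreducible form $\chi$ that is a regular value of
\[
\Phi:\C^{s\times s}\to\mathcal P,\qquad \Phi(S)=\det(tI-\xi S_1-\upsilon S_i).
\]
By the Helton--Vinnikov theorem, $\chi=\Phi(S)$ for some $S$, and (i) holds.

No $S_\omega$ is scalar, so $\FOV(S)$ has interior. If a boundary point $z$ had two outer
normals, then $h(\omega)=\Re(\bar\omega z)$ on an arc. The curve $\chi=0$ would then
contain infinitely many points of a line, contradicting irreducibility. This proves (ii).

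Suppose that $f_E$ vanishes identically, and let $\psi$ be the derivative of $\Phi$ at $S$
in the direction $E$. The form $\Phi(S+\varepsilon E)$ vanishes when $t$ is the eigenvalue
\eqref{eq:pert} and $\xi+i\upsilon=\omega$. Differentiating in $\varepsilon$ gives
$\psi(h(\omega),\Re\omega,\Im\omega)=0$ for all $\omega$. By B\'ezout's theorem, $\psi$ is
a multiple of $\chi$. It has no term in $t^s$, so $\psi=0$. The derivative of $\Phi$ at $S$
has rank $p$, and hence $E\mapsto f_E$ has rank at least $p$. Choose $p$ linearly
independent functions $f_1,\dots,f_p$ in its range. They are real-analytic by (i). So
$\det(f_j(\omega_l))$ is a non-zero real-analytic function on a torus, and (iii) follows.
\end{proof}

\begin{theorem}[Polygons and generic bodies]\label{th:poly}
For each $s\ge2$ there is a convex polygon with $p=s(s+3)/2$ sides such that
\[
D_\Omega(\nu)\ge\frac{s+3}2\,\nu>\nu\sqrt{p/2}\qquad\text{for all }\nu\ge1.
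\]
Moreover, $D_\Omega(1)=\infty$ for all $\Omega$ in a dense $G_\delta$ subset of the space
of convex bodies with the Hausdorff metric.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{lem:HV} and a tuple as in (iii). Let $\Omega_0$ be a closed convex
set that contains $\FOV(S)$ in its interior, and let
\[
\Omega=\Omega_0\cap\bigcap_{l=1}^p\{z;\ \Re(\bar\omega_lz)\le h(\omega_l)\}.
\]
If $h(\omega)=h_\Omega(\omega)$, then a point of $\FOV(S)$ with outer normal $\omega$ lies
on the boundary of $\Omega$, hence on one of the $p$ lines. By (ii), $\omega$ is one of the
$\omega_l$. So Lemma~\ref{lem:contact} applies whenever $\Omega$ is bounded. For the first
claim, take $\Omega_0=\C$ and the $\omega_l$ close to the $p$-th roots of unity.

For the second claim, let $\mathcal U_s$ be the interior of the set of bodies with
$D_\Omega(1)\ge(s+3)/2$. Let $\Omega_0$ be any polygon and $z_0$ one of its vertices.
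Choose the $\omega_l$ in the interior of the normal cone at $z_0$. Replace $S$ by
$z_1I+\rho S$, where $z_1$ is an interior point of $\Omega_0$ near $z_0$ and $\rho>0$ is
small. This preserves (i)--(iii). The $p$ half-planes then cut from $\Omega_0$ only points
near $z_0$, so $\Omega$ is as close to $\Omega_0$ as we wish. By Lemma~\ref{lem:contact},
$\Omega\in\mathcal U_s$. Since polygons are dense, each $\mathcal U_s$ is open and dense.
The convex bodies form an open subset of a complete metric space, so Baire's theorem
applies to $\bigcap_s\mathcal U_s$.
\end{proof}

\paragraph{Comparison between the bounds.}
Table~\ref{tab:all} collects the results. In the worst case and at equal $\nu$, ellipses
are the cheapest bounded targets with interior, and rectangles cost asymptotically a third
more.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
Target $\Omega$ & $D_\Omega(\nu)$ & Theorem\\\hline
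Strip or sector & $\nu$ & \ref{th:two} (from \cite{Karow})\\
Ellipse & $\lceil3\nu/2\rceil$ & \ref{th:ellipse}, \ref{th:lower}\\
Rectangle & $2\nu$ & \ref{th:rect}\\
Every convex body & at least $\lceil3\nu/2\rceil$ & \ref{th:lower}\\
Worst polygon with $p=s(s+3)/2$ sides & between $\nu\sqrt{p/2}$ and $\lceil p/2\rceil\nu$ & \ref{th:poly}\\
Baire-generic convex body & $\infty$ & \ref{th:poly}
\end{tabular}
\caption{Worst-case number of deflation vectors, for an eigenvalue count $\nu\ge1$.}
\label{tab:all}
\end{table}

\begin{remark}
Theorem~\ref{th:poly} rules out a small deflation space that is best for all targets at
once. Take its polygon and the matrix $B$ with $\nu_\Omega(B)=1$. For each side, deflating
one vector places the field of values in the corresponding half-plane. A deflation whose
field of values lies inside that of every one-vector orthogonal deflation thus reaches
$\Omega$. It needs at least $(s+3)/2$ vectors if it is orthogonal, and at least $(s+3)/4$
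otherwise, by Theorem~\ref{th:oblique}. For a Hermitian matrix, one vector is enough by
Theorem~\ref{th:two}.
\end{remark}

\section{Numerical illustration}\label{sec:num}

We evaluate the bounds of Section~\ref{sec:half} on the convection-diffusion-reaction
problem of \cite[Section 5]{SS25}. No new experiment is reported. The data are those given
there: $[\alpha,\beta]=[0.21,3.00]$, and the eigenvalues of $HN$, ordered by decreasing
modulus, satisfy $|\lambda_{101}|=11.7$, $|\lambda_{301}|=7.10$ and $|\lambda_{600}|=4.87$.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccc}
Threshold $\tau$ & $11.7$ & $7.10$ & $4.87$\\\hline
Vectors deflated in \cite[Theorem 3.2]{SS25}, at most & $100$ & $300$ & $600$\\
Vectors deflated in Theorems \ref{th:HN} and \ref{th:free}, at most & $50$ & $150$ & $300$\\
Half-height $\tau'$ without solves with $A$, from \eqref{eq:tauprime} & $11.9$ & $7.50$ & $5.53$
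\end{tabular}
\caption{Dimensions and half-heights for the test case of \cite{SS25}.}
\label{tab:num}
\end{table}

By Table~\ref{tab:num}, the bound obtained in \cite{SS25} with $300$ vectors already holds
with $150$. With $300$ vectors, the half-height drops from $7.10$ to $4.87$, or to $5.53$
if no system with $A$ is solved. For a given threshold the eigenvalue computation is the
same as in \cite{SS25}. What is halved is the storage of the deflation space and the number
of columns in each application of $P_D$.

\section{Conclusion}

For $H$-orthogonal deflation, a count $\nu$ of Hermitian eigenvalues determines the cost of
a rectangle to within a factor $2$, and it bounds the cost of an ellipse by
$\lceil3\nu/2\rceil$. Both bounds are attained over complex matrices, and no such bound
holds for general convex bodies. For real problems, the spectral spaces of
\cite{SS24,SS25} can be halved without changing their bounds. Two questions are left open.
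The worst-case factor for polygons with $p$ sides is located only between the orders
$\sqrt p$ and $p$. The proof for ellipses passes through limits of subspaces, and an
efficient construction for large sparse problems remains to be found.

\end{document}
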